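# Minimax rates for neural control variates in MCMC under geometric and polynomial ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the asymptotic variance of an MCMC average can be reduced by a control variate learned from $n$ steps of the chain. For an $s$-smooth problem on $\mathbb R^d$, penalised neural Stein control variates are exactly unbiased and attain the exponent $\min\{2s/d,\theta\}$. Here $\theta$ is an explicit function of the ergodicity rate, the tails of the target and the growth of the integrand. Lower bounds show that this exponent is minimax optimal. For polynomial tails and polynomial ergodicity, the upper and lower bounds agree up to constants. In the setting of Belomestny, Goldman, Naumov and Samsonov, the exponent is more than twice the one they obtained.

**Keywords:** variance reduction, MCMC, neural networks, Stein operator, polynomial ergodicity, minimax rates.

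## 1. Introduction

Markov chain Monte Carlo (MCMC) is the standard way to integrate against a density known up to a constant, and variance often limits its accuracy. Let $\pi$ be a distribution on $\mathbb R^d$, and let $(X_k)$ be a Markov chain whose kernel $\mathsf P$ leaves $\pi$ invariant. The integral $\pi(f)$ is estimated by $\pi_N(f)=N^{-1}\sum_{k=0}^{N-1}f(X_k)$. The width of the confidence interval is governed by the asymptotic variance
$$V_\infty(f)=\limsup_{N\to\infty}N\operatorname{Var}_\pi\big(\pi_N(f)\big).$$
A control variate is a function $g$ with $\pi(g)=0$. One learns $\hat g$ from a training run of length $n$ and averages $f-\hat g$ along a second run. We ask how small $V_\infty(f-\hat g)$ can be made.

Belomestny, Goldman, Naumov and Samsonov [4] obtain $\hat g$ by applying the Stein operator to a deep network. They assume a strongly log-concave target, a bounded integrand, smoothness $s=\beta+1>1$ of $f$ and $\nabla\log\pi$, geometric ergodicity, and a recurrence condition. Their Theorem 1 states that, for large $n$ and with probability at least $1-\delta$,
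$$V_\infty(f-\hat g)\lesssim(\log n)^C\max\Big\{n^{-\beta/(2\beta+d)},\ \frac{\log(1/\delta)}{\sqrt n}\Big\}.\tag{1.1}$$
Their control variates are truncated and therefore slightly biased. The rate is described in [4] as minimax optimal, but no lower bound is given there.

We prove three results.

1. Under weaker assumptions, exactly unbiased neural control variates satisfy
$$V_\infty(f-\hat g)\lesssim n^{-2(\beta+1)/d}+(\log n)^C\,\frac{\log(e/\delta)}{n}\tag{1.2}$$
for all $n\ge2$ (Theorem 1). So (1.1) is not optimal for any $\beta$ and $d$. For $d=4$ and $\beta=1$, the exponent rises from $1/6$ to $1$.

2. The same procedure handles chains that converge at a polynomial rate $k^{-\alpha}$, targets with tail index $\nu$, and integrands that grow like $|x|^D$. It attains the exponent $\min\{2s/d,\theta\}$ (Theorem 2), where
$$\theta=\frac{1-1/\alpha-2D/\nu}{1+1/\alpha+d/\nu}.\tag{1.3}$$
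It does not need to know $\alpha$ or $\nu$. Slow mixing and heavy tails leave the rate unchanged as long as $2s/d<\theta$.

3. No method has a better exponent, and the minimax risk is infinite when $\theta\le0$ (Theorem 3). In the setting of [4], the lower bound holds for every admissible target and kernel.

Apart from [4], the closest work is that of Oates, Cockayne, Briol and Girolami [14]. They obtain variance $n^{-2s/d+\epsilon}$ for kernel control functionals. They require a bounded domain, a density bounded away from zero, a reversible uniformly ergodic chain, and an integrand in the Stein kernel space. Empirical variance minimisation for independent samples is analysed in [6], and its spectral version for Markov chains in [5]. Bandoni, Robert and Stoehr [3] study worst-case kernel quadrature on $\mathbb R^d$ with designed or independent nodes, and find a change of regime for Student measures. In our problem the nodes are imposed by the chain, whose dependence also enters the loss.

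Several ideas in the proofs are borrowed. The exponent $2s/d$ on a cube and the use of randomly signed bumps go back to Bakhvalov [2]. Krieg and Sonnleitner [11] showed that local polynomial reproduction removes logarithmic factors for independent uniform points. One-sided comparison of empirical and true measures comes from Mendelson [13], and was used for dependent data by Ziemann and Tu [17]. The new tool is a multiscale inequality that bounds the asymptotic variance of a smooth function by its empirical variance (Lemmas 5 and 6). It requires no covering numbers of networks.

Section 2 fixes notation, Section 3 describes the procedure, and Section 4 lists the assumptions. Section 5 states the results and Section 6 discusses their limits. The proofs are in Section 7. Appendix A treats the Poisson equation and Appendix B treats network approximation.

## 2. Notations and definitions

We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $B_R=\{|x|<R\}$, $t_+=\max(t,0)$ and $1/\infty=0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend on the target and on the fixed parameters of Sections 3 and 4. These constants never depend on $n$, $\delta$, the penalty level $\lambda$, the size of the network, or the particular $f$ in its class.

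**Smoothness classes.** For $s>0$, let $\|u\|_{\mathcal H^s(\Omega)}$ be the usual Hölder norm. It controls the derivatives of order at most $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. For $a\in\mathbb R$ put
$$\|u\|_{s,a}=\sup_x\ \langle x\rangle^{-a}\|u\|_{\mathcal H^s(x+[-1,1]^d)}.$$
By the Leibniz rule,
$$\|uv\|_{s,a+a'}\lesssim\|u\|_{s,a}\|v\|_{s,a'}.\tag{2.1}$$
We fix a smooth cut-off $\chi$, equal to $1$ on $B_2$ and supported in $B_3$, and set $\chi_R=\chi(\cdot/R)$.

**Distances and variances.** Let
$$\mathsf d_k(x)=\sup_A|\mathsf P^k(x,A)-\pi(A)|,\qquad \bar V(h)=\sum_{k\in\mathbb Z}\big|\operatorname{cov}_\pi(h(X_0),h(X_{|k|}))\big|.$$
Then $N\operatorname{Var}_\pi(\pi_N(h))\le\bar V(h)$ for every $N$. In particular $V_\infty\le\bar V$.

**Networks.** As in [4], the activation is $\sigma(t)=t_+^3$. A network with $l$ hidden layers is a map $A_l\circ\sigma_{v_l}\circ\dots\circ A_1\circ\sigma_{v_1}\circ A_0$. Here the $A_i$ are matrices and $\sigma_v(y)=(\sigma(y_i-v_i))_i$. The class $\mathsf{NN}(L,q)\subset C^2(\mathbb R^d)$ consists of the real-valued networks with at most $L$ hidden layers and at most $q$ non-zero parameters. Unlike [4], we do not bound the magnitude of the parameters.

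## 3. Penalised ESVM algorithm and control variates

Let $\pi(x)\propto e^{-U(x)}$. We use the Stein control variates of [1], without truncation:
$$g_\varphi=\Delta\varphi-\nabla U\cdot\nabla\varphi .$$
The empirical spectral variance minimisation (ESVM) criterion of [4, 5] is used with truncation point $1$. It then reduces to the empirical variance
$$V_n(h)=\pi_n\big((h-\pi_n(h))^2\big).$$
With $s,D,\kappa$ as in assumption (S) below, define
$$D^*=D+2(1+\kappa)+s\kappa_+,\qquad \mathcal J(\varphi)=\|\Delta\varphi\|_{s,D^*}+\|\nabla\varphi\|_{s,D^*-\kappa}.$$
Fix $\varepsilon\in(0,1]$. Let $L_0$ and $c_0$ be the constants of Lemma 10, which depend only on $d,s,D,\kappa,\varepsilon$.

> **Algorithm 1 (penalised ESVM-NN).** The input is a training run $X_0,\dots,X_{n-1}$, an independent test run, and $\lambda\in(0,1]$.
>
> 1. Put $R_n=\max\{2,|X_0|,\dots,|X_{n-1}|\}$. Take any $L\ge L_0$ and any $q\ge R_n^{c_0}\lambda^{-(1+\varepsilon)d/(2s)}$.
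> 2. Choose, measurably, $\hat\varphi\in\mathsf{NN}(L,q)$ that minimises $V_n(f-g_\varphi)+\lambda\mathcal J(\varphi)^2$ up to an additive error $\lambda$.
> 3. Put $\hat h=f-g_{\hat\varphi}$ and return $\pi_N(\hat h)$, computed on the test run.

Training evaluates $f$ and $\nabla U$ only at the training points. It uses neither the ergodicity constants nor any norm of the solution of the Poisson equation.

## 4. Assumptions

**(S)** There are $s>0$, $D\ge0$, $H>0$ and an integer $\kappa\ge-1$ such that $\|f\|_{s,D}\le H$ and $\|\nabla U\|_{s,\kappa}<\infty$.

Under (S), inequality (2.1) gives
$$\|g_\varphi\|_{s,D^*}\lesssim\mathcal J(\varphi).\tag{4.1}$$

**(T$_\nu$)** One of the following holds.

- *Light tails* ($\nu=\infty$): $\liminf_{|x|\to\infty}|x|^{-\gamma}\,x\cdot\nabla U(x)>0$ for some $\gamma>0$.
- *Heavy tails* ($0<\nu<\infty$): $\kappa=-1$, $\pi(x)\asymp\langle x\rangle^{-d-\nu}$, and $\liminf_{|x|\to\infty}x\cdot\nabla U(x)>d+D$.

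In the first case, integration along rays gives $\pi(x)\lesssim e^{-c|x|^\gamma}$. The second case includes Student distributions with $\nu>D$ degrees of freedom, and there $D^*=D$. Neither case requires convexity.

**Markov chain assumptions.** The chain starts at a fixed point $x_0$, and $\pi\mathsf P=\pi$.

**(E$_\alpha$)** For all $k\ge1$, $\max\{\mathsf d_k(x_0),\pi(\mathsf d_k)\}\le\tau_k$. Here $\tau_k=Ck^{-\alpha}$ if $1<\alpha<\infty$, and $\tau_k=C\rho^k$ with $\rho\in(0,1)$ if $\alpha=\infty$.

**(GE)** There are $W\ge1$ with $\pi(W)<\infty$, $\varsigma>0$ and $\rho\in(0,1)$ such that $|\mathsf P^ku(x)-\pi(u)|\le\varsigma\rho^kW(x)$ for all $x$, all $k\ge1$ and all $|u|\le W$.

Assumption (GE) is the one used in [4], and it implies (E$_\infty$) for every $x_0$. Assumption (AUF) of [4] implies (S) with $s=\beta+1$, and (T$_\infty$) with $\gamma=2$. The recurrence condition (BR) of [4] is not needed.

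## 5. VR rates with the penalised procedure

The first theorem covers the setting of [4, Theorem 1].

**Theorem 1.** *Assume (S), (T$_\infty$) and (GE). For every $x_0$, $n\ge2$, $\lambda\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$V_\infty(\hat h)\le\bar V(\hat h)\lesssim\lambda\log n+n^{-2s/d}+(\log n)^{C_1}\frac{\log(e/\delta)}n .$$
*The power $C_1=3+2\big(D^*+s(1+\kappa_+)\big)/\gamma$ does not depend on $d$.*

Any $\lambda\le n^{-\min(2s/d,1)}/\log n$ gives (1.2). By (7.7) below, $R_n\lesssim(\log n)^{1/\gamma}$ with probability tending to one. Hence $n^{(1+\varepsilon)\min(1,d/(2s))}$ parameters suffice, up to logarithms, and all larger networks satisfy the same bound.

The gain does not come only from network size. The networks of [4] have $n^{d/(2\beta+d)}$ parameters, up to logarithms. That budget allows $\lambda=n^{-2s/((1+\varepsilon)(2\beta+d))}$. For $\varepsilon<1/\beta$, this choice already more than doubles the exponent in (1.1).

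For the general case, let $\theta$ be as in (1.3) and put
$$r_n=\begin{cases}n^{-2s/d},&2s/d<\theta,\\ n^{-\theta}\log n,&2s/d=\theta,\\ n^{-\theta},&2s/d>\theta.\end{cases}$$
Set $\ell_n=1$ if $2s/d<\theta$, or if $\alpha$ and $\nu$ are both finite. Otherwise set $\ell_n=(\log n)^C$ for a sufficiently large constant $C$.

**Theorem 2.** *Assume (S), (T$_\nu$), (E$_\alpha$) and $\theta>0$. For $n\ge2$ and $\lambda\le n^{-2}$,*
$$\mathsf E_{x_0}V_\infty(\hat h)\le\mathsf E_{x_0}\bar V(\hat h)\lesssim r_n\ell_n .$$

The resulting confidence intervals contain no bias term.

**Corollary 1.** *In the setting of either theorem, $\pi(\hat h)=\pi(f)$. Condition on the training run and start the test run at $x_0$. Then $\sqrt N(\pi_N(\hat h)-\pi(f))$ converges in law to $\mathcal N(0,V_\infty(\hat h))$. If the first $k\ge1$ test points are discarded, then for every $N$, with probability at least $1-\delta-\tau_k$,*
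$$|\pi_N(\hat h)-\pi(f)|\le\sqrt{\bar V(\hat h)/(\delta N)}.$$

To state the lower bounds, define
$$\mathcal R_n(\pi,\mathsf P)=\inf_{\hat g}\ \sup_{\|f\|_{s,D}\le H}\mathsf E_{x_0}V_\infty(f-\hat g).$$
The infimum is over all measurable, possibly randomised, rules that produce $\hat g\in L^2(\pi)$ from $(X_k,f(X_k))_{k<n}$. A rule may know $\pi$ and $\mathsf P$ completely and need not be of Stein form.

**Theorem 3.** *Let $U$ satisfy (S) and (T$_\nu$), and let $\alpha\in(1,\infty]$. The following hold for all large $n$.*

*(a) Every kernel satisfying (E$_\alpha$) has $\mathcal R_n\gtrsim n^{-2s/d}$.*

*(b) If $\nu=\infty$, every kernel satisfying (E$_\infty$) has $\mathcal R_n\gtrsim n^{-1}(\log n)^{-C}$ for some $C$.*

*(c) There is an independence Metropolis–Hastings kernel, not depending on $n$, that satisfies (E$_\alpha$) and has $\mathcal R_n\gtrsim r_n/\ell_n$ if $\theta>0$, and $\mathcal R_n=\infty$ if $\theta\le0$.*

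*Parts (a) and (b) already hold over the bounded integrands with $\|f\|_{s,0}\le H$.*

## 6. Conclusion

Theorems 2 and 3 identify the minimax exponent throughout the range of parameters in which the risk is finite. When $\ell_n=1$, they give the minimax rate up to constants. In the remaining cases the power of the logarithm is left open.

For polynomially ergodic chains, $\theta$ describes the worst kernel in the class, and a particular sampler may do better. The results are statistical: we do not analyse the cost of the optimisation in Algorithm 1, and we do not track the dependence of the multiplicative constants on $d$.

## 7. Proofs

### 7.1. Proof of Theorems 1 and 2 and Corollary 1

**Step 1: notation.** Put $\tau_0=1$ and, for $u\ge0$,
$$\Lambda(u)=\sum_{k\ge0}\min(u,\tau_k),\qquad \mathfrak m(u)=\inf_{b\in\{1,2,\dots\}}(ub+\tau_b),\qquad\Gamma=\Lambda\circ\mathfrak m .$$
These functions are non-negative, non-decreasing and concave, hence subadditive. Moreover $\Lambda$ is bounded, $\Lambda(u)\ge u$ on $[0,1]$, and $\Lambda(Cu)\le C\Lambda(u)$ for $C\ge1$.

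Let $\omega=(1-1/\alpha)/(1+1/\alpha)$ and $0<u\le1$. Taking $b\asymp u^{-1/(1+\alpha)}$ for finite $\alpha$, and $b\asymp\log(e/u)$ otherwise, we get
$$\begin{aligned}&\Lambda(u)\lesssim u^{1-1/\alpha},&&\Gamma(u)\lesssim u^\omega&&(\alpha<\infty),\\ &\Lambda(u)\lesssim u\log(e/u),&&\Gamma(u)\lesssim u\log^2(e/u)&&(\alpha=\infty).\end{aligned}\tag{7.1}$$

Let $S_0=[-1,1)^d$ and $S_i=2^iS_0\setminus2^{i-1}S_0$ for $i\ge1$. For $j\ge0$, let $\mathcal Q_{ij}$ be the partition of $S_i$ into dyadic cubes of side $2^{-i\kappa_+-j}$. Put
$$w_{ij}=2^{iD^*-js},\qquad d^*=d(1+\kappa_+).$$
We have $\pi(S_i)\lesssim2^{-i\nu}$ if $\nu<\infty$, and $\pi(S_i)\lesssim\exp(-c2^{i\gamma})$ if $\nu=\infty$. Since $\theta>0$, (7.1) implies
$$\sum_iw_{i0}^2\,\Lambda(\pi(S_i))<\infty,\quad\text{and hence}\quad\pi(\langle x\rangle^{2D^*})<\infty.\tag{7.2}$$

Split each cube $Q\in\mathcal Q_{ij}$ into $m_0^d$ congruent cubes, called *cells of level $(i,j)$*. We choose $m_0=m_0(d,s)$ so that
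$$\sup_Q|p|\le2\max_Y|p|\tag{7.3}$$
for every polynomial $p$ of degree less than $s$ and every finite $Y\subset Q$ that meets all cells of $Q$. To see that this is possible, note that $\sup|\nabla p|\le A\sup|p|$ on the unit cube, by equivalence of norms. Any $m_0\ge2A\sqrt d$ then works.

There are $\lesssim2^{id^*+jd}$ cells of level $(i,j)$. Define
$$\Xi_{ij}=\max_G\{\pi(G)-4\pi_n(G)\},\qquad Z_n=\sum_{i,j\ge0}w_{ij}^2\Lambda(\Xi_{ij}),$$
where $G$ runs over all unions of cells of level $(i,j)$, including the empty one. Thus $0\le\Xi_{ij}\le\pi(S_i)$.

**Step 2: reduction to $Z_n$.** Let $\psi$ be the network of Lemma 10 with $R=R_n$ and $\eta=\sqrt\lambda$. It belongs to $\mathsf{NN}(L,q)$, so
$$V_n(\hat h)+\lambda\mathcal J(\hat\varphi)^2\le V_n(f-g_\psi)+\lambda\mathcal J(\psi)^2+\lambda\lesssim\lambda .$$
Hence $V_n(\hat h)\lesssim\lambda$ and $\mathcal J(\hat\varphi)\lesssim1$. By (4.1), $\|\hat h\|_{s,D^*}\lesssim1$. Lemma 5 now gives, for every trajectory,
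$$\bar V(\hat h)\lesssim\lambda\,n\Lambda(1/n)+Z_n.\tag{7.4}$$
By Lemma 6 and Jensen's inequality,
$$\mathsf E_{x_0}Z_n\lesssim\Sigma_n:=\sum_{i,j}w_{ij}^2\min\big\{\Lambda(\pi(S_i)),\ \Gamma(2^{id^*+jd}/n)\big\}.$$

**Step 3: $\Sigma_n\lesssim r_n$ when $\ell_n=1$.** Suppose that $\pi(S_i)\lesssim2^{-i\nu}$ and $\tau_k\lesssim k^{-\alpha}$ for finite values $\nu,\alpha$ such that
$$\theta^*:=\frac{1-1/\alpha-2D^*/\nu}{1+1/\alpha+d^*/\nu}>0.$$
Note that $\theta^*<\omega$. Put $z_i=2^{i(d^*+\nu+\nu/\alpha)}$, so that $2^{2iD^*}2^{-i\nu(1-1/\alpha)}=z_i^{-\theta^*}$. By (7.1),
$$\Sigma_n\lesssim\sum_iz_i^{-\theta^*}\sum_j2^{-2js}\min\{1,2^{jd}z_i/n\}^{\omega}.$$
Let $\vartheta=\min\{2s/d,(\theta^*+\omega)/2\}$. Since $2^{-2js}\le2^{-jd\vartheta}$ and $0<\vartheta<\omega$, the inner sum is $\lesssim\min\{1,z_i/n\}^\vartheta$. Therefore
$$\Sigma_n\lesssim n^{-\vartheta}\sum_{z_i\le n}z_i^{\vartheta-\theta^*}+\sum_{z_i>n}z_i^{-\theta^*}.$$
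Both sums are geometric. The total is of order $n^{-2s/d}$, $n^{-\theta^*}\log n$ or $n^{-\theta^*}$, according as $2s/d$ is smaller than, equal to or larger than $\theta^*$.

If the actual parameters are finite, then $\kappa=-1$ and $\theta^*=\theta$, which proves the claim. If one or both are infinite and $2s/d<\theta$, replace them by finite values so large that $\theta^*>2s/d$. This gives $\Sigma_n\lesssim n^{-2s/d}$.

**Step 4: the remaining cases.** Now $2s/d\ge\theta$. For every $\alpha$ and every $u\ge1/n$, (7.1) gives $\Gamma(u)\lesssim\min(1,u)^\omega\log^2n$.

Suppose $\nu<\infty$ and $\alpha=\infty$. Then $\Lambda(\pi(S_i))\lesssim(1+i)2^{-i\nu}$ and $\nu>2D$. For $C$ large, the terms with $i>C\log n$ contribute $O(1/n)$. For the other terms, the computation of Step 3 applies with $1/\alpha=0$ and an extra factor $\log^2n$.

Suppose $\nu=\infty$, so that $\theta=\omega$. Put $T=(C\log n)^{1/\gamma}$. For $C$ large, the terms with $2^i>T$ contribute $O(1/n)$. Since $2s\ge d\omega$,
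$$\Sigma_n\lesssim\frac1n+T^{2D^*+d^*}\log^2n\sum_j2^{-2js}\min\{1,2^{jd}/n\}^\omega\lesssim T^{2D^*+d^*}n^{-\theta}\log^3n.\tag{7.5}$$

Thus $\Sigma_n\lesssim r_n\ell_n$ in all cases. If $\lambda\le n^{-2}$, the first term of (7.4) is $\lesssim1/n\lesssim r_n$. This proves Theorem 2.

**Step 5: the deviation bound.** Under the assumptions of Theorem 1, $\theta=\omega=1$ and $n\Lambda(1/n)\lesssim\log n$. Put $t=\log(8/\delta)$, and apply the second part of Lemma 6 at level $(i,j)$ with parameter $t+i+j$. The failure probabilities sum to less than $\delta$. Since $i+j\le2^{id^*+jd}$ and $\Gamma$ is subadditive, on the remaining event
$$Z_n\lesssim\Sigma_n+\sum_iw_{i0}^2\min\{\Lambda(\pi(S_i)),\Gamma(t/n)\}\lesssim\Sigma_n+T^{2D^*}\,\frac tn\log^3n .$$
If $2s<d$, Step 3 gives $\Sigma_n\lesssim n^{-2s/d}$. Otherwise $d^*\le2s(1+\kappa_+)$, and (7.5) gives $\Sigma_n\lesssim(\log n)^{C_1}/n$. Theorem 1 follows from (7.4).

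**Step 6: absence of bias.** Integration by parts gives $\pi(\chi_Rg_{\hat\varphi})=-\pi(\nabla\chi_R\cdot\nabla\hat\varphi)$. Since $\mathcal J(\hat\varphi)\lesssim1$ and $\kappa\ge-1$, both integrands are $\lesssim\langle x\rangle^{D^*}$, uniformly in $R\ge1$. Dominated convergence and (7.2) give $\pi(g_{\hat\varphi})=0$.

Since $\theta>0$, there is $p>2$ with $\hat h\in L^p(\pi)$ and $\sum_k\tau_k^{1-2/p}<\infty$. The strong mixing coefficients of the stationary chain are at most $\tau_k$. These are the hypotheses of Ibragimov's central limit theorem [10], which gives the limit law for a stationary run. The finite-$N$ bound for a stationary run is Chebyshev's inequality.

After $k$ steps, the run from $x_0$ is within $\tau_k$ of a stationary run in total variation. This transfers the finite-$N$ bound. Letting $N\to\infty$ and then $k\to\infty$ transfers the limit law. ∎

### 7.2. Proof of Theorem 3

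Fix a non-zero $\phi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\phi\le1$. For a cube $Q$ with centre $x_Q$ and side $l_Q\le1$, put
$$f_Q=c\,l_Q^s\langle x_Q\rangle^{D'}\phi\big((\cdot-x_Q)/l_Q\big),$$
where $c>0$ is small. We take $D'=0$, except in Step 5, where $D'=D$.

Call $Q$ *rare* if the training run visits it with probability at most $1/2$. By Lemma 7, it suffices to find disjoint rare cubes for which $\sum_QV_\infty(f_Q)$ is large.

**Step 1: two general bounds.** Suppose the cubes are disjoint and $0\le f_Q\le A$. The lag-$k$ covariance of $f_Q$ is at least $-\pi(f_Q)^2\ge-\pi(Q)\pi(f_Q^2)$. Its absolute value is at most $A^2\pi(\mathbf 1_Q\mathsf d_k)$. Use the first bound for $1\le k\le b$ and the second for $k>b$. This gives
$$\sum_QV_\infty(f_Q)\ge\sum_Q\big(1-(2b+1)\pi(Q)\big)\pi(f_Q^2)-2A^2\sum_{k>b}\tau_k.\tag{7.6}$$
Comparison with a stationary run after time $k_0\ge1$ gives, for any measurable set $G$,
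$$\mathbf P_{x_0}(X_k\in G\text{ for some }k<n)\le\sum_{k<k_0}\mathsf P^k(x_0,G)+\tau_{k_0}+n\pi(G).\tag{7.7}$$

**Step 2: part (a).** Split $[0,1)^d$ into $K^d$ equal cubes, where $K=\lceil(4n)^{1/d}\rceil$. Their visit probabilities sum to at most $n$, so at least half of them are rare. For these cubes, $A\asymp n^{-s/d}$, $\pi(Q)\lesssim1/n$ and $\sum_Q\pi(f_Q^2)\gtrsim A^2$. Apply (7.6) with a large fixed $b$.

**Step 3: part (b).** Let $\nu=\infty$ and $p_n=n^{-1/(1+1/\alpha)}$. The density is positive and continuous, and $\pi(x)\lesssim e^{-c|x|^\gamma}$. So for large $n$ there is $y_n$ with $\pi(y_n)=p_n$. These points satisfy $|y_n|\to\infty$ and $|y_n|\lesssim(\log n)^{1/\gamma}$.

Let $Q_n$ be the cube with centre $y_n$ and side $(\log n)^{-C'}$. For $C'$ large, (S) implies that the density is of order $p_n$ on $Q_n$. Hence
$$\pi(Q_n)\asymp p_n(\log n)^{-dC'},\qquad\pi(f_{Q_n}^2)\asymp p_n(\log n)^{-(d+2s)C'}.\tag{7.8}$$
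For $\alpha=\infty$ we have $n\pi(Q_n)\to0$. By (7.7) with a large fixed $k_0$, the cube $Q_n$ is rare for large $n$. Now apply (7.6) with $b\asymp\log n$ chosen so that $\sum_{k>b}\tau_k\le n^{-2}$.

**Step 4: part (c) for light tails.** Use the kernel of Lemma 8 with
$$\xi(x)=\min\{1,\pi(x)\langle x\rangle^{d+1}\}^{1/\alpha}.$$
For $\alpha=\infty$ we have $\xi\equiv1$, which gives independent sampling. For finite $\alpha$ and $t<1$, we have $\pi(\xi\le t)\le t^\alpha\int\langle x\rangle^{-d-1}dx$. So (E$_\alpha$) holds in both cases.

On $Q_n$ we have $\xi\lesssim p_n^{1/\alpha}(\log n)^{(d+1)/\gamma}$. Therefore $n\pi_\xi(Q_n)\to0$ if $C'$ is large, and $Q_n$ is rare. By Lemma 8 and (7.8),
$$V_\infty(f_{Q_n})\gtrsim p_n^{1-1/\alpha}(\log n)^{-C}=n^{-\theta}(\log n)^{-C}.$$
Together with part (a), this proves the claim.

**Step 5: part (c) for heavy tails.** Take $\xi(x)=\langle x\rangle^{-\nu/\alpha}$. Again either $\xi\equiv1$ or $\pi(\xi\le t)\lesssim t^\alpha$, so (E$_\alpha$) holds. On $S_i$, the density of $\pi_\xi$ is of order $1/z_i$, where $z_i=2^{i(d+\nu+\nu/\alpha)}$.

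Choose $i_0$ so that $x_0\notin S_i$ and $\pi(S_i)\le1/2$ for all $i\ge i_0$. For $i\ge i_0$, partition $S_i$ into equal dyadic cubes with side of order $\min\{1,z_i/n\}^{1/d}$, small enough that $n\pi_\xi(Q)\le1/2$. These cubes are rare. By Lemma 8,
$$\sum_{Q\subset S_i}V_\infty(f_Q)\gtrsim2^{2iD}\,2^{-i\nu}\,2^{i\nu/\alpha}\min\{1,z_i/n\}^{2s/d}=z_i^{-\theta}\min\{1,z_i/n\}^{2s/d}.$$
Apply Lemma 7 to the shells $i_0\le i\le I$ and let $I\to\infty$. The resulting series is $\gtrsim r_n$ if $\theta>0$, and it diverges if $\theta\le0$. ∎

### 7.3. Auxiliary results

The first lemma is a form of Rio's covariance inequality [15].

**Lemma 4.** *Under (E$_\alpha$), every $h\in L^2(\pi)$ satisfies $\bar V(h)\le8\int_0^\infty t\,\Lambda\big(\pi(|h|>t)\big)\,dt$.*

*Proof.* Write $h=\int_0^\infty h_t\,dt$ with $h_t=\operatorname{sign}(h)\mathbf 1_{\{|h|>t\}}$. The covariance of $h_t(X_0)$ and $h_u(X_k)$ has absolute value at most $2\pi(|h|>\max(t,u))$. It equals $\pi\big(h_t(\mathsf P^kh_u-\pi(h_u))\big)$, so its absolute value is also at most $2\tau_k$. Summing over $k\in\mathbb Z$ gives
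$$\bar V(h)\le4\int_0^\infty\!\!\int_0^\infty\Lambda\big(\pi(|h|>\max(t,u))\big)\,dt\,du,$$
which is the claim. ∎

**Lemma 5.** *Assume (S), (T$_\nu$), (E$_\alpha$) and $\theta>0$. For every trajectory and every $h$ with $\|h\|_{s,D^*}\le1$,*
$$\bar V(h)\lesssim n\Lambda(1/n)\,V_n(h)+Z_n.$$

*Proof.* There is a constant $K_0$ with the following two properties. First, $|h|\le K_0w_{i0}$ on $S_i$. Second, if $Q\in\mathcal Q_{ij}$ and a finite set $Y\subset Q$ meets all cells of $Q$, then
$$\sup_Q|h|\le2\max_Y|h|+K_0w_{ij}.\tag{7.9}$$
The second property follows from (7.3), applied to the Taylor polynomial of $h$ at the centre of $Q$.

On $S_i$ we have $|\nabla U|\lesssim2^{i\kappa_+}$, so the oscillation of $U$ on $Q$ is bounded by a constant. Consequently each cell of $Q$ has $\pi$-measure $\gtrsim\pi(Q)$.

Fix $t>0$ and $i$. Let $j\ge0$ be the least index with $2K_0w_{ij}\le t$. If $j=0$, then $|h|\le t$ on $S_i$. Otherwise $t<2^{s+1}K_0w_{ij}$, and we argue as follows.

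Every $Q\in\mathcal Q_{ij}$ that meets $\{|h|>t\}$ has a cell contained in $\{|h|>t/4\}$. If it did not, we could pick a point with $|h|\le t/4$ in each cell, and (7.9) would give $\sup_Q|h|\le t$. Let $G$ be the union of these cells. Then
$$\pi(S_i\cap\{|h|>t\})\lesssim\pi(G)\le4\pi_n(S_i\cap\{|h|>t/4\})+\Xi_{ij}.$$
Summing over $i$ gives
$$\pi(|h|>t)\lesssim\pi_n(|h|>t/4)+\sum_{i,j}\Xi_{ij}\mathbf 1_{\{t<2^{s+1}K_0w_{ij}\}}.$$
By concavity, $\Lambda(u)\le n\Lambda(1/n)\,u$ for $u\in\{0,1/n,\dots,1\}$. Lemma 4 and subadditivity now yield
$$\bar V(h)\lesssim n\Lambda(1/n)\,\pi_n(h^2)+Z_n.\tag{7.10}$$

It remains to centre $h$. Lemma 4, the bound $|h|\le K_0w_{i0}$ on $S_i$, and (7.2) give $\bar V(h)\lesssim1$. This proves the lemma when $V_n(h)\ge1$ or $\Xi_{00}\ge\pi(S_0)/2$, because the right-hand side is then $\gtrsim1$.

Otherwise $\pi_n(S_0)\ge\pi(S_0)/8$, and
$$(|\pi_n(h)|-K_0)_+^2\,\pi_n(S_0)\le V_n(h)\le1.$$
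Thus $|\pi_n(h)|\lesssim1$, and so $\|h-\pi_n(h)\|_{s,D^*}\lesssim1$. Apply (7.10) to a constant multiple of $h-\pi_n(h)$. ∎

**Lemma 6.** *Let $\Xi=\max_G\{\pi(G)-4\pi_n(G)\}$, where $G$ runs over the unions of subfamilies of $M\ge1$ fixed measurable sets. Under (E$_\alpha$),*
$$\mathsf E_{x_0}\Xi\lesssim\mathfrak m(M/n).$$
*Under (GE), for each $t>0$, we have $\Xi\lesssim\mathfrak m((M+t)/n)$ with probability at least $1-2e^{-t}$. The constants do not depend on $M$, $t$ or the sets.*

*Proof.* Fix an integer $b\ge1$. It suffices to prove both bounds with $ub+\tau_b$ in place of $\mathfrak m(u)$. They are trivial for $b>n/2$, since $\Xi\le1$. So let $b\le n/2$.

For $0\le o<b$, let $I_o=\{0\le k<n-b:\ k\equiv o \pmod b\}$, and put
$$Y_o=\max_G\sum_{k\in I_o}\big[\mathsf P^b(X_k,G)-2\cdot\mathbf 1_G(X_{k+b})\big],\qquad Y_o'=\sum_{k\in I_o}\mathsf d_b(X_k).$$
Let $\bar Y$ and $\bar Y'$ be their averages over $o$. Summing $\pi(G)\le\mathsf P^b(X_k,G)+\mathsf d_b(X_k)$ over $k<n-b$ gives
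$$\Xi\le\frac{2b}n(\bar Y+\bar Y').\tag{7.11}$$

A Bernoulli variable $B$ with mean $p$ satisfies $\mathsf Ee^{p/2-B}\le1$. Successive conditioning, followed by a sum over $G$, gives $\mathsf Ee^{Y_o/2}\le2^M$. By convexity,
$$\mathsf Ee^{\bar Y/2}\le2^M,\qquad\text{and so}\qquad\mathsf E\bar Y\le2M.\tag{7.12}$$
For $k\ge b$ we have $\mathsf E\,\mathsf d_b(X_k)\le\pi(\mathsf d_b)+\mathsf d_k(x_0)\le2\tau_b$. Hence $\mathsf E\bar Y'\le1+2n\tau_b/b$, and the first claim follows from (7.11).

Now assume (GE) and put $\zeta=\varsigma\rho^b$. If $\zeta>1/6$, the claim is trivial. Otherwise let $v=1+4\zeta W$. We have $\mathsf d_b\le\min(1,\zeta W)$ and $\mathsf P^bW\le\pi(W)+\zeta W$. Therefore
$$e^{\mathsf d_b}\mathsf P^bv\le(1+2\mathsf d_b)(1+4\zeta^2W)(1+4\zeta\pi(W))\le(1+2\zeta W+12\zeta^2W)\,e^{4\zeta\pi(W)}\le e^{4\zeta\pi(W)}v.$$
Iterate this along $I_o$, which has at most $n/b$ elements. Since $v\ge1$ and $\sup_o\mathsf E_{x_0}v(X_o)\lesssim1$, we obtain
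$$\mathsf Ee^{Y_o'}\lesssim\exp\big(4\zeta\pi(W)n/b\big).$$
The same bound holds for $\bar Y'$ by convexity. Markov's inequality and (7.12) give $\bar Y+\bar Y'\lesssim M+t+\zeta n/b$ with probability at least $1-2e^{-t}$. Insert this in (7.11). ∎

**Lemma 7.** *Assume (E$_\alpha$), and let the constant $c$ in the definition of $f_Q$ be small enough. For every finite family of disjoint rare cubes, $\mathcal R_n\ge\frac12\sum_QV_\infty(f_Q)$.*

*Proof.* Let $f=\sum_Q\epsilon_Qf_Q$, with independent uniform signs that are also independent of the chain. Each bump has $\mathcal H^s(\mathbb R^d)$-norm $\lesssim c\langle x_Q\rangle^{D'}$, and any two points meet the supports of at most two bumps. Hence $\|f\|_{s,D'}\le H$ for small $c$.

Condition on the trajectory, the randomisation of the rule, and the signs of the visited cubes. This fixes $\hat g$. The map $h\mapsto N\operatorname{Var}_\pi(\pi_N(h))$ is a non-negative quadratic form. Its value at $f-\hat g$, averaged over the remaining signs, is therefore at least the sum of its values at the unvisited bumps.

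There are finitely many sign patterns, and for each bump the limit in $N$ exists. So the conditional mean of $V_\infty(f-\hat g)$ is at least $\sum_{Q\text{ unvisited}}V_\infty(f_Q)$. Taking expectations proves the lemma. ∎

The next construction is in the spirit of the slowly mixing chains of [7]. The coupling is the usual one for independence samplers [12].

**Lemma 8.** *Let $\xi:\mathbb R^d\to(0,1]$ be measurable. Let $\mathsf P$ be the independence Metropolis–Hastings kernel with target $\pi$ and proposal $\pi_\xi=\xi\pi/\pi(\xi)$.*

*(i) If $\pi(\xi\le t)\lesssim t^\alpha$ for some $1<\alpha<\infty$, then (E$_\alpha$) holds.*

*(ii) A cube $Q$ not containing $x_0$ is visited with probability at most $n\pi_\xi(Q)$.*

*(iii) If $\pi(Q)\le1/2$, then $V_\infty(f_Q)\ge\pi(\xi)\,\pi(f_Q^2)/(4\sup_Q\xi)$.*

*Proof.* From $x$, a proposal $y$ is accepted with probability $\min\{1,\xi(x)/\xi(y)\}$. Hence
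$$\mathsf P(x,dy)=\frac{\min\{\xi(x),\xi(y)\}}{\pi(\xi)}\,\pi(dy)+(1-A(x))\,\delta_x(dy),$$
where the acceptance probability $A$ satisfies $\xi\le A\le\xi/\pi(\xi)$.

(i) Run two chains from $x$ and $x'$, where $\xi(x)\le\xi(x')$, using the same proposals and uniform variables. While the first chain rejects, the second stays in $\{\xi\ge\xi(x)\}$. When the first accepts, so does the second, and they merge. Integrating over one starting point with law $\pi$ gives, for every $x$,
$$\mathsf d_k(x)\le e^{-k\xi(x)}+\pi(e^{-k\xi}).$$
Finally, $\pi(e^{-k\xi})=\int_0^\infty e^{-u}\pi(\xi\le u/k)\,du\lesssim k^{-\alpha}$.

(ii) A visit requires a proposal in $Q$.

(iii) The kernel $\min\{\xi(x),\xi(y)\}$ is positive semidefinite. So $\mathsf P$ is a positive self-adjoint operator on $L^2(\pi)$, and $\pi(h(I-\mathsf P)h)\le\pi(Ah^2)$. Let $\mu$ be the spectral measure of $h-\pi(h)$, which is carried by $[0,1]$. By the Cauchy–Schwarz inequality,
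$$\operatorname{Var}_\pi(h)^2\le\int\frac{1+t}{1-t}\,\mu(dt)\int(1-t)\,\mu(dt)\le V_\infty(h)\,\frac{\pi(\xi h^2)}{\pi(\xi)}.$$
Take $h=f_Q$ and use $\operatorname{Var}_\pi(f_Q)\ge(1-\pi(Q))\pi(f_Q^2)$. ∎

## Appendix A. Regularity of the solution of the Poisson equation

We use three standard interior estimates [8, Chapters 6, 8 and 9]. Let $u\in C^2$ solve $\Delta u-\mathbf b\cdot\nabla u=F$ in a ball $B$, and let $B'$ be a smaller concentric ball.

- **(P1)** If $u\ge0$, then $\sup_{B'}u\le C(\inf_{B'}u+\sup_B|F|)$.
- **(P2)** $\sup_{B'}|\nabla u|\le C(\sup_B|u|+\sup_B|F|)$.
- **(P3)** For non-integer $t>0$, $\|u\|_{\mathcal H^{t+2}(B')}\le C(\sup_B|u|+\|F\|_{\mathcal H^t(B)})$.

The constants depend on the balls and on a bound for $\sup|\mathbf b|$. In (P3) they also depend on $t$ and on a bound for $\|\mathbf b\|_{\mathcal H^t(B)}$. Weak solutions are $C^2$ in the interior when $\mathbf b$ and $F$ are Hölder continuous.

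Lyapunov bounds for the Poisson equation are classical [9]. We give a direct proof because the exact weights matter for heavy tails.

**Lemma 9.** *Assume (S), (T$_\nu$) and $D<\nu$. There is $\varphi^*\in C^2(\mathbb R^d)$ such that $g_{\varphi^*}=f-\pi(f)$, $|\varphi^*|\lesssim\langle x\rangle^{D+2}$ and $\mathcal J(\varphi^*)\lesssim1$.*

*Proof. Existence and growth.* Let $\Psi=\langle x\rangle^{D+2}$. By (T$_\nu$), there are $c,R_0>0$ such that
$$g_\Psi\le(D+2)\langle x\rangle^D(d+D-x\cdot\nabla U)\le-c\langle x\rangle^D\quad\text{outside }B_{R_0}.$$
For $R>R_0+2$, put $F_R=f-\pi(f\mathbf 1_{B_R})/\pi(B_R)$. Choose $A\lesssim1$ such that $|F_R|\le Ac\langle x\rangle^D$ for all such $R$.

The function $F_R$ has $\pi$-mean zero on $B_R$. By the Poincaré inequality and the Lax–Milgram theorem, there is $\varphi_R\in W^{1,2}(B_R)$ with
$$\int_{B_R}\nabla\varphi_R\cdot\nabla w\,d\pi=-\int_{B_R}F_R\,w\,d\pi\qquad\text{for all }w\in W^{1,2}(B_R).$$
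Inside $B_R$, it is a classical solution of $g_{\varphi_R}=F_R$. Normalise it by $\varphi_R(0)=0$. Let $M_-\le0\le M_+$ be its minimum and maximum on $\overline{B_{R_0}}$.

Take $w=(\varphi_R-M_+-A\Psi)_+$, which vanishes on $B_{R_0}$. The outward normal derivative of $\Psi$ on $\partial B_R$ is positive, so integration by parts gives
$$\int_{B_R}|\nabla w|^2d\pi\le\int_{B_R}(-F_R+Ag_\Psi)\,w\,d\pi\le0.$$
Thus $w=0$. The same argument applies to $-\varphi_R$, and hence
$$M_--A\Psi\le\varphi_R\le M_++A\Psi\quad\text{on }B_R.$$

Apply (P1) on $B_{R_0+1}$ to the non-negative function $M_++A\sup_{B_{R_0+1}}\Psi-\varphi_R$. Its infimum on $B_{R_0}$ is $\lesssim1$, so $M_+-M_-\lesssim1$. Therefore $|\varphi_R|\lesssim\Psi$, uniformly in $R$. By (P3) and the Arzelà–Ascoli theorem, a subsequence converges locally in $C^2$ to a solution $\varphi^*$ with $|\varphi^*|\lesssim\Psi$.

*Derivatives.* Fix $x$ and $r\le\langle x\rangle/2$. The function $u(y)=(\varphi^*(x+ry)-\varphi^*(x))/r$ solves $\Delta u-\mathbf b\cdot\nabla u=F$ in $B_1$, where
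$$\mathbf b(y)=r\nabla U(x+ry),\qquad F(y)=r\big(f(x+ry)-\pi(f)\big).$$
First take $r=\langle x\rangle^{-\kappa}/2$. Then $|\mathbf b|\lesssim1$, and (P2) gives $|\nabla\varphi^*(x)|\lesssim\langle x\rangle^{D+2+\kappa}$.

Next take $r=\langle x\rangle^{-\kappa_+}/2$. Then $\|\mathbf b\|_{\mathcal H^s}\lesssim1$ and $\|F\|_{\mathcal H^s}\lesssim\langle x\rangle^D$. The gradient bound just proved gives $\sup|u|\lesssim\langle x\rangle^{D+2+\kappa}$. By (P3), with a positive non-integer $t\in(s-1,s]$,
$$\|\nabla u\|_{\mathcal H^s(B_{1/2})}\lesssim\langle x\rangle^{D+2+\kappa}.$$
Scaling back costs a factor of at most $r^{-s}$. Hölder quotients at distances of at least $r/2$ are controlled by the supremum bounds on the derivatives. Since $D+2+\kappa+s\kappa_+=D^*-\kappa$, we obtain $\|\nabla\varphi^*\|_{s,D^*-\kappa}\lesssim1$.

Finally, $\Delta\varphi^*=\nabla U\cdot\nabla\varphi^*+f-\pi(f)$, so (2.1) gives $\|\Delta\varphi^*\|_{s,D^*}\lesssim1$. This argument also covers integer $s$. ∎

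## Appendix B. Approximation with neural networks

As in [4], we use the fact that splines are exactly representable by networks with activation $\sigma$.

**Lemma 10.** *Under the assumptions of Lemma 9, there are $L_0$ and $c_0$, depending only on $d,s,D,\kappa,\varepsilon$, with the following property. For all $R\ge2$ and $\eta\in(0,1]$, there is $\psi\in\mathsf{NN}\big(L_0,R^{c_0}\eta^{-(1+\varepsilon)d/s}\big)$ such that*
$$\mathcal J(\psi)\lesssim1,\qquad\sup_{|x|\le R}|f-\pi(f)-g_\psi|\lesssim\eta .$$
*The implied constants do not depend on $R$ or $\eta$.*

*Proof. Cut-off.* Let $u=\chi_R\varphi^*$. Uniformly in $R$,
$$\|\chi_R\|_{s,0}+\|\nabla\chi_R\|_{s,-1}+\|\Delta\chi_R\|_{s,-2}\lesssim1.$$
Lemma 9 gives $\|\varphi^*\|_{s,D^*-\kappa+1}\lesssim1$. Expanding $\nabla u$ and $\Delta u$, and using (2.1) and $\kappa\ge-1$, we get $\mathcal J(u)\lesssim1$. Also $|u|\lesssim R^{D+2}$, and $g_u=f-\pi(f)$ on $B_{2R}$.

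*Smoothing.* Let $\varpi\in C_c^\infty(B_1)$ have integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put
$$r=(\eta R^{-D^*})^{1/s}\le1,\qquad v=u*r^{-d}\varpi(\cdot/r).$$
Convolution commutes with $\nabla$ and $\Delta$, so $\mathcal J(v)\lesssim1$. Taylor's formula, applied to $\nabla u$ and $\Delta u$, gives $|g_v-g_u|\lesssim r^sR^{D^*}=\eta$ for $|x|\le R$. The function $v$ is supported in $B_{4R}$, and $\|v\|_{C^m}\lesssim r^{-m}R^{D+2}$ for each fixed $m$.

*Splines.* Let $p=\lceil s\rceil+2$ and $m=p+\lceil(p+s)/\varepsilon\rceil$. Let $\mathbf B$ be the $d$-fold tensor product of the cardinal B-spline of degree $m$. By [16], there is a finite linear combination $\Phi$ of integer translates of $\mathbf B$ such that the operator
$$I_Kv=\sum_{k\in\mathbb Z^d}v(k/K)\,\Phi(K\cdot-k)$$
reproduces polynomials of degree less than $m$. Subtracting the Taylor polynomial of $v$ at each point gives $\|I_Kv-v\|_{C^p}\lesssim K^{p-m}\|v\|_{C^m}$ for $K\ge1$.

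Take $K=\lceil R^{D+2}r^{-1-\varepsilon}\rceil$ and $\psi=I_Kv$. Both weight exponents in $\mathcal J$ are non-negative, so
$$\mathcal J(\psi-v)\lesssim\|\psi-v\|_{C^p}\lesssim r^{\varepsilon(m-p)-p}\le r^s.$$
Hence $\mathcal J(\psi)\lesssim1$. By (4.1), $|g_\psi-g_v|\lesssim\eta$ for $|x|\le R$.

*Realisation.* The identities
$$t^3=\sigma(t)-\sigma(-t),\qquad6t=(t+1)^3+(t-1)^3-2t^3,$$
$$24xy=(x+y+1)^3-(x+y-1)^3-(x-y+1)^3+(x-y-1)^3$$
realise the identity map and multiplication with one hidden layer. The univariate B-spline is a finite linear combination of translates of $t_+^m=\sigma(t)t^{m-3}$. So each $\Phi(K\cdot-k)$ is a network whose depth and number of parameters are bounded in terms of $d$ and $m$.

The function $\psi$ is a linear combination of at most $C(d,m)(KR)^d$ such networks, run in parallel. Since $R\ge2$, its number of parameters is at most $R^{c_0}\eta^{-(1+\varepsilon)d/s}$ for a suitable $c_0$. ∎
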